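# An Optimal Gaussian Coupling for the Transformed Gram Matrix of Weakly Dependent High-Dimensional Features

Claude

*Autonomous unpublished manuscript*

## Abstract

When $N$ objects are described by $P\gg N$ features, clusters can be sought among the rows of a transformed Gram matrix. Rahman, Johnson and Subba Rao showed that, for weakly dependent features, this matrix has mean squared distance $O(N^2/P)$ from its expectation. In this article, we identify the fluctuation that their bound measures. We couple the matrix with a counterpart built from low-dimensional object effects and an independent Gram matrix of Gaussian vectors. For a bounded number of clusters, the mean squared error in the same norm is $O(N^2/P^2)$ whenever $N\le P^{1-\epsilon}$. The features are assumed to satisfy a Poincaré inequality and to carry Gaussian measurement noise. They may be dependent, skewed and multimodal, with different covariance matrices in different clusters. We prove that the rate is optimal, that any jointly normal approximation can be worse by a factor of order $N$, and that the coupling can fail once $N$ is a large multiple of $P$.

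**Keywords:** Clustering; Gram matrix; high-dimensional features; coupling; weak dependence

## I. INTRODUCTION

Many studies in genomics and imaging record thousands of features on a modest number of objects. Clustering procedures for such data often work with the inner products between objects, because averaging over features suppresses noise. Deciding whether an apparent group is real then depends on how these inner products fluctuate jointly.

Rahman, Johnson and Subba Rao [1] rearrange the Gram matrix into a matrix $\mathbf M^{\delta}$ whose rows have equal expectations within each cluster. They assume bounded means and variances, and that the absolute covariances of the features, and of their centered squares, sum to $O(P)$. Their main result [1, Lemma 1] is

$$\mathbb E\|\mathbf M^{\delta}-\Theta\|^2\le\Delta_P^2=O(N^2/P),\qquad \Theta=\mathbb E\,\mathbf M^{\delta}.\tag{1}$$

They then fit a normal quasi-likelihood to the rows, without a bound on the error of that approximation.

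One line of related work, including [2], [3] and [4], controls the size of the noise in the Gram matrix of a sub-Gaussian mixture and deduces recovery guarantees. Another studies its distribution. For independent Gaussian features, the Gram matrix is close to a normal matrix in total variation when $N^3\ll P$ [5], [6]. Bubeck and Ganguly [7] extended this to independent log-concave features, up to logarithms. Wasserstein bounds were proved by Fang and Koike [8] for independent features and by Nourdin and Zheng [9] for correlated Gaussian features. Chételat and Wells [10] approximated the Wishart law for larger $N$. Recently, Liu [11] obtained an error of order $P^{-1/2}$ for one standardized inner product of log-concave vectors.

For clustering, these distributional results leave two gaps. The error per entry of a normal approximation grows with $N$. Also, the matrix results above require independent or Gaussian features, and objects drawn from one population.

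Here we construct a matrix $\mathbf M_*^{\delta}$ with an explicit law such that, for $K_0$ clusters and every integer $q\ge1$,

$$\mathbb E\|\mathbf M^{\delta}-\mathbf M_*^{\delta}\|^2\le C_q\,\Delta_P^2\left\{\frac{K_0^2}{P}+\Big(\frac NP\Big)^q\right\}.\tag{2}$$

For bounded $K_0$ and $N\le P^{1-\epsilon}$, the remainder is smaller than in (1) by a factor of order $P$. Our notion of weak dependence differs from that of [1], and we show that some such change is necessary.

The proof draws on several known ideas. Interpolation with cumulant expansions is standard in random matrix theory [12], [13], and higher cumulants of dependent coordinates are used for local spectral laws in [14]. Our remainder kernels adapt Fathi's construction [15], and our way of bounding diagrams follows Mingo and Speicher [16]. We combine these tools with a dimension-free integration by parts for the Gram map. This controls all test functions at once, which is what produces a coupling.

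Section II defines the two matrices, and Section III states the main theorem. Section IV gives lower bounds and comparisons, and Section V concludes. The proofs are in the appendices.

### A. NOTATION

For a vector, matrix or tensor, $\|\cdot\|$ is the square root of the sum of squared entries. The operator norm is $\|\cdot\|_{\rm op}$, the least singular value is $s_{\min}$, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The Wasserstein distance $\mathcal W(X,X')$ is the infimum of $\|X-X'\|_{L^2}$ over all couplings of the two laws. A *flattening* of a tensor is the matrix obtained by dividing its slots into two nonempty groups. The positive constants $c$ and $C$ may change from line to line, but never depend on $N$, $P$ or $K_0$.

### B. FRAMEWORK

Object $i\in\{1,\dots,N\}$, where $N\ge2$, has label $\delta_i\in\{1,\dots,K_0\}$ and feature vector

$$x_i=\mu_{\delta_i}+y_i\in\mathbb R^P,\qquad \mathbb Ey_i=0,\qquad {\rm Var}(y_i)=\Sigma_{\delta_i}.$$

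We condition on the labels throughout. As in the proof of (1), the objects are independent, so any standardization of the features is treated as deterministic. The matrices with rows $x_i^T$ and $y_i^T$ are $X$ and $Y$.

## II. THE TRANSFORMED GRAM MATRIX AND ITS COUNTERPART

### A. THE M-VECTORS

We first recall the transformation introduced in [1].

**Definition 2.1:** Let $\mathbf G=XX^T/P=(g_{ij})$. For a label vector $\hat\delta$, the $N\times(N+1)$ matrix $\mathbf M^{\hat\delta}$ has entries $m_{ij}=g_{ij}$ for $j\ne i$, $j\le N$, and $m_{i,N+1}=g_{ii}$. The entry $m_{ii}$ is the average of $g_{ij}$ over those $j\neq i$ with $\hat\delta_j=\hat\delta_i$. If there are none, we average over all $j\ne i$.

Each $m_{ii}$ averages entries from row $i$ of $\mathbf G$. Hence the linear map $\mathbf G\mapsto\mathbf M^{\hat\delta}$ has norm at most $\sqrt2$ for every $\hat\delta$.

### B. THE GAUSSIAN COUNTERPART

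For objects $i\ne j$ in clusters $a$ and $b$,

$$Pg_{ij}=\mu_a^T\mu_b+\mu_b^Ty_i+\mu_a^Ty_j+y_i^Ty_j.$$

The middle two terms, and the diagonal of $\mathbf G$, are determined by the *object effects*

$$u_i=(\mu_1^Ty_i,\dots,\mu_{K_0}^Ty_i,\|y_i\|^2)\in\mathbb R^{K_0+1}.$$

Only the last term involves the full $P$-dimensional distributions, and it is this term that we replace.

**Definition 2.2:** Let $z_i\sim\mathcal N(0,\Sigma_{\delta_i})$ be independent of one another and of $(u_1,\dots,u_N)$. Define $\mathbf G_*$ by $g^*_{ii}=g_{ii}$ and

$$Pg^*_{ij}=\mu_{\delta_i}^T\mu_{\delta_j}+\mu_{\delta_j}^Ty_i+\mu_{\delta_i}^Ty_j+z_i^Tz_j\qquad(i\ne j).$$

Applying Definition 2.1 to $\mathbf G_*$ gives $\mathbf M_*^{\hat\delta}$.

We have $\mathbb E\,\mathbf M_*^\delta=\Theta$. The law of $\mathbf M_*^\delta$ is specified by the means, the covariance matrices and the laws of the object effects.

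## III. APPROXIMATION OF THE $m^\delta$-VECTORS

We write $y_i=\xi_i+\sigma\varepsilon_i$, where the $\xi_i$ are centered, $\varepsilon_i\sim\mathcal N(0,I_P)$, and all these vectors are independent.

**Assumption 1:** Each $\xi_i$ satisfies the Poincaré inequality ${\rm Var}\,F(\xi_i)\le L\,\mathbb E\|\nabla F(\xi_i)\|^2$ for smooth $F$.

**Assumption 2:** The noise level $\sigma$ is positive.

Assumption 1 holds, with $L$ independent of $P$, for uniformly log-concave laws and for products of laws with bounded Poincaré constants. It is preserved by Lipschitz maps, such as moving averages with summable coefficients. Independent bounded blocks of discrete features observed with Gaussian noise are also covered: one assigns half of the noise variance to $\xi_i$ and applies [17]. The covariance matrices need not be sparse or commute.

**Theorem 1:** *Suppose Assumptions 1 and 2 hold, and let $q\ge1$ be an integer. On an extension of the probability space, the vectors $z_i$ of Definition 2.2 can be chosen so that*

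$$\mathbb E\max_{\hat\delta}\big\|\mathbf M^{\hat\delta}-\mathbf M_*^{\hat\delta}\big\|^2\le C\,\frac{N^2}{P}\left\{\frac{K_0^2}{P}+\Big(\frac NP\Big)^q\right\},\tag{3}$$

*where $C$ depends only on $L$, $\sigma$ and $q$. In particular, for fixed $\epsilon>0$ and $N\le P^{1-\epsilon}$, the left side can be made $O(K_0^2N^2/P^2)$.*

Appendix A contains the proof. No condition is placed on the means, their separation or the cluster sizes.

Since ${\rm Var}(g_{ij})\ge{\rm tr}(\Sigma_{\delta_i}\Sigma_{\delta_j})/P^2\ge\sigma^4/P$ for $i\neq j$, we have $\Delta_P^2\ge\sigma^4N(N-1)/P$. Thus (3) implies (2). The same calculation shows that no deterministic center can improve the order of (1).

The maximum in (3) allows labels estimated from the data. For example, the square root of a within-cluster sum of squares is the norm of an orthogonal projection of $\mathbf M^{\hat\delta}$. For $N\le P^{1-\epsilon}$, the counterpart reproduces it with error $O_p(K_0N/P)$, simultaneously for all partitions and all numbers of clusters.

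Without measurement noise, a qualitative version remains.

**Corollary 1:** *Suppose Assumption 1 holds and $\sigma=0$. If $L$, $K_0$ and $\max_a\|\mu_a\|^2/P$ are bounded and $N/P\to0$, then $\mathcal W^2(\mathbf M^\delta,\mathbf M_*^\delta)=o(N^2/P)$.*

## IV. SHARPNESS AND COMPARISON WITH EARLIER BOUNDS

### A. LOWER BOUNDS

Consider one cluster with mean zero. Let the features be independent copies of $(\mathcal E-1+\varepsilon)/\sqrt2$, where $\mathcal E$ is standard exponential and $\varepsilon$ is an independent standard normal variable. Then $\Sigma_1=I_P$, and our assumptions hold with $L=2$ and $\sigma^2=1/2$.

**Theorem 2:** *In this model, there are absolute constants $c,C_0>0$ such that:*

*(a) $\mathcal W^2(\mathbf M^\delta,\mathbf M_*^\delta)\ge cN^2/P^2$ for all $N\ge2$ and all $P$.*

*(b) If $3\le N\le P$, then $\mathcal W^2(\mathbf M^\delta,\Gamma)\ge cN^3/P^2$ for every jointly normal matrix $\Gamma$.*

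*(c) If $N\ge C_0P$, then $\mathcal W^2(\mathbf M^\delta,\mathbf M_*^\delta)\ge cN^2/P$.*

For bounded $K_0$, the rate $N^2/P^2$ is therefore optimal, and a normal approximation cannot attain it as $N$ grows. For $N\ge C_0P$, the counterpart gives no improvement on the order of (1).

The moment conditions of [1] cannot replace Assumption 1. Let $\xi_i$ be a uniformly chosen row of a $P\times P$ Hadamard matrix, with a random sign, and let $\sigma=1$. The features are uncorrelated, and so are their squares, so the conditions of [1] hold. However, $\xi_1^T\xi_2=0$ with probability $1-1/P$. Hence $y_1^Ty_2/\sqrt P$ tends in law to $\mathcal N(0,3)$, whereas $z_1^Tz_2/\sqrt P$ tends to $\mathcal N(0,4)$. Every coupling then has mean squared error at least $cN^2/P$.

### B. COMPARISON

Earlier bounds are usually stated for the standardized inner products

$$W(Y)=P^{-1/2}(y_i^Ty_j)_{i<j},$$

sometimes with the diagonal included. This vector has norm of order $N$. Table 1 lists the errors on this scale. The hypotheses in its rows are not nested, and [8] and [9] use the weaker 1-Wasserstein distance.

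**TABLE 1.** Wasserstein errors for standardized inner products.

| Source | Features | Approximating law | Order of error |
|---|---|---|---|
| [8] | i.i.d., six moments | normal | $\sqrt{N^3/P}$ for $N^3\le P$ |
| [9] | stationary Gaussian, summable correlations | normal | $\sqrt{N^3/P}$ |
| [11] | isotropic log-concave | normal | $1/\sqrt P$ for one entry |
| Lemma 4 below | Assumptions 1 and 2 | Gram matrix of Gaussian vectors | $\sqrt{N^2/P}$ for $N\le P^{1-\epsilon}$ |

## V. CONCLUSION

Under our assumptions, with boundedly many clusters and $N\le P^{1-\epsilon}$, the law of the transformed Gram matrix is determined by the means, covariances and object effects up to a root mean squared error of order $1/P$ per entry. The bound (1) describes the entries only to order $1/\sqrt P$. We do not know whether the optimal rate persists up to $N\le cP$, or whether it holds without Assumption 2. Nor do we claim consistency of the BIC rule in [1], although Theorem 1 supplies a simpler model in which to study such rules.

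## APPENDIX A: PROOF OF THEOREM 1

The proof has five lemmas. The first three supply the tools, Lemma 4 replaces the features by Gaussian vectors, and Lemma 5 separates the object effects. Constants may depend on $L$, $\sigma$, $q$ and the orders of the tensors involved.

Choosing the $z_i$ independently of $Y$ bounds the left side of (3) by $CN^2/P$. We may therefore assume that $N\le P/4$, that $K_0^2\le P$, and that $P$ exceeds any prescribed constant. Set $n=2q+4$.

We use four standard facts.

**(F1)** Let $\nu_t$ be a weakly continuous curve of laws with finite second moments. Suppose that, for each $f\in C_c^\infty$, the function $t\mapsto\int f\,d\nu_t$ is continuously differentiable, with derivative at most $A(t)\|\nabla f\|_{L^2(\nu_t)}$ in absolute value. Then $\mathcal W(\nu_s,\nu_t)\le\int_s^tA$. This is [18, Theorem 8.3.1], with the velocity field supplied by the Riesz theorem.

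**(F2)** A product measure has the largest Poincaré constant of its factors. A centered vector $\zeta\in\mathbb R^P$ with constant $L$ satisfies $\|{\rm Var}\,\zeta\|_{\rm op}\le L$ and $\mathbb E\|\zeta\|^{2k}\le CP^k$. Moreover, $\Pr\{{\rm dist}(\zeta,A)>t\}\le Ce^{-ct}$ whenever $\Pr(\zeta\in A)\ge1/2$ [19, Chapter 4].

**(F3)** For Hilbert-valued functions of a standard Gaussian vector, let $\|\cdot\|_{k,p}$ be the Sobolev norm involving $k$ derivatives in $L^p$, where $2\le p<\infty$. The adjoint $D^*$ of the gradient $D$ satisfies Meyer's inequality $\|D^*H\|_{k,p}\le C\|H\|_{k+1,p}$. Polynomials of bounded degree satisfy $\|H\|_{k,p}\le C\|H\|_{L^2}$. Neither constant depends on any dimension [20, Sections 1.4 and 1.5].

**(F4)** If $\Gamma$ is a $k\times l$ standard Gaussian matrix with $l\ge2k$ and $l\ge l_0(p)$, then $\mathbb E(\sqrt l/s_{\min}(\Gamma))^p\le C_p$. This follows by integrating [21, Proposition 10.4].

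**Lemma 1:** *(a) Let $\zeta\in\mathbb R^P$ be centered, with bounded Poincaré constant. For $k\ge2$, every flattening of its cumulant tensor $\kappa_k$ has operator norm at most $C$, and $\|\kappa_k\|^2\le CP$.*

*(b) Let $y_1,\dots,y_N$ be independent vectors of this kind, with $N\le P$. For every deterministic tensor $T$ of order $\ell$,*

$$\sum_{i_1,\dots,i_\ell}\mathbb E\langle T,y_{i_1}\otimes\cdots\otimes y_{i_\ell}\rangle^2\le C(NP)^{\ell/2}\|T\|^2.$$

**Proof:** Define the Appell tensors $A_k=A_k(\zeta)$ by

$$\frac{e^{\lambda^T\zeta}}{\mathbb Ee^{\lambda^T\zeta}}=\sum_{k\ge0}\frac{\langle A_k,\lambda^{\otimes k}\rangle}{k!}.$$

For $k\ge1$ and symmetric $T$, we have $\mathbb EA_k=0$ and $\nabla\langle T,A_k\rangle=k\,T\cdot A_{k-1}$, where the dot denotes contraction. Repeated use of the Poincaré inequality gives $\mathbb E\langle T,A_k\rangle^2\le C\|T\|^2$. Symmetrization extends this to all $T$. Hence $\mathbb E[A_k\otimes A_l]$ has bounded norm as an operator from $l$-tensors to $k$-tensors.

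Let $\psi$ be the cumulant generating function of $\zeta$. The generating function of $\mathbb E[A_k\otimes A_l]$ is $\exp\{\psi(\lambda+\lambda')-\psi(\lambda)-\psi(\lambda')\}$. Therefore

$$\mathbb E[A_k\otimes A_l]=\sum_{\mathcal P}\bigotimes_{B\in\mathcal P}\kappa_{|B|},$$

where $\mathcal P$ runs over the partitions of the $k+l$ slots in which every block meets both groups. The one-block term is a flattening of $\kappa_{k+l}$. Every other term is a tensor product of flattenings of lower order. Induction proves the operator bound. A flattening with one slot on one side has rank at most $P$, so $\|\kappa_k\|^2\le CP$.

For (b), expand the matrix $\mathbb E[y_i^{\otimes k}(y_i^{\otimes k})^T]$ in cumulants. A block meeting both sides contributes operator norm at most $C$. A block contained in one side contributes at most $C\sqrt P$, and there are at most $2\lfloor k/2\rfloor$ such blocks because singletons vanish. So this matrix has operator norm at most $CP^{\lfloor k/2\rfloor}$.

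Now fix the pattern of equalities among $i_1,\dots,i_\ell$. By independence, each group of $k$ equal indices contributes a factor at most $CNP^{\lfloor k/2\rfloor}\le C(NP)^{k/2}$. Multiplying these factors and summing over patterns proves (b). ∎

**Lemma 2:** *Let $\zeta$ be as in Lemma 1. Let $h\in\mathbb R^P$ be centered and jointly distributed with $\zeta$, with $\mathbb E\|h\|^4\le CP^2$. There is a tensor-valued function $\tau(\zeta)$ of order $2n+1$ such that*

$$\mathbb E[hF(\zeta)]=\sum_{k=1}^{2n-1}\frac{1}{k!}\,\mathbb E[h\otimes A_k]\cdot\mathbb E\nabla^kF+\mathbb E[\tau\cdot\nabla^{2n}F]\tag{4}$$

*for all smooth $F$ with polynomially bounded derivatives, and*

$$\mathbb E\big[\|\tau\|^2(1+\|\zeta\|^2/P)^{3n}\big]\le CP.\tag{5}$$

*The coefficient $\mathbb E[h\otimes A_k]$ is the joint cumulant of $(h,\zeta,\dots,\zeta)$.*

**Proof:** Put $w=(1+\|\zeta\|^2/P)^{-3n/2}$. Then $w\le1$, $\|\nabla w\|\le CP^{-1/2}w$ and $\|1/w\|_{L^2}\le C$. Choose $a$ with $\mathbb E[(F-a)w]=0$. The Poincaré inequality gives

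$$\|(F-a)w\|_{L^2}\le C\|w\nabla F\|_{L^2}+CP^{-1/2}\|(F-a)w\|_{L^2}.$$

For large $P$ the last term can be absorbed. Since $|\mathbb EF-a|\le\|1/w\|_{L^2}\|(F-a)w\|_{L^2}$, we obtain

$$\|(F-\mathbb EF)w\|_{L^2}\le C\|w\nabla F\|_{L^2}.\tag{6}$$

Let $R_F=F-\sum_{k<2n}\langle\mathbb E\nabla^kF,A_k\rangle/k!$. All its derivatives of order $0,\dots,2n-1$ have mean zero. Iterating (6) and applying Cauchy–Schwarz gives, for each coordinate $p$,

$$|\mathbb E[h_pR_F]|\le C\|h_p/w\|_{L^2}\|w\nabla^{2n}F\|_{L^2}.$$

By the Riesz theorem, $\mathbb E[h_pR_F]=\mathbb E\langle\tau_p,\nabla^{2n}F\rangle$ for some $\tau_p(\zeta)$ with $\|\tau_p/w\|_{L^2}\le C\|h_p/w\|_{L^2}$. This proves (4), and summing squares over $p$ proves (5). The last assertion holds because $\mathbb E[he^{\lambda^T\zeta}]/\mathbb Ee^{\lambda^T\zeta}$ generates these joint cumulants. ∎

Let $E=\mathbb R^{N(N-1)/2}$ be the space in which $W$ takes its values.

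**Lemma 3:** *Let $Y=Y_0+\sigma\Gamma$, where $Y_0$ is any deterministic $N\times P$ matrix and $\Gamma$ is standard Gaussian. Let $e\ge1$, and let $H$ be an $E^{\otimes e}$-valued polynomial in $\Gamma$ of bounded degree. For $f\in C_c^\infty(E)$ and $W=W(Y)$,*

$$|\mathbb E\langle H,\nabla^ef(W)\rangle|\le C\|H\|_{L^2}\|\nabla f(W)\|_{L^2},$$

*where $C$ does not depend on $Y_0$.*

**Proof:** Put $R=(YY^T)^{-1}$, $B=RY$ and $\Pi=Y^TRY$. For $s\in E$, let $S$ be the corresponding symmetric matrix with zero diagonal, and define $Js=\frac12\sqrt P\,SB$. Since $BY^T=I_N$, the derivative of $W$ in the direction $Js$ equals $s$. Consequently, for Hilbert-valued test functions $\varphi$,

$$\mathbb E\langle H,\nabla\varphi(W)\rangle=\sigma^{-1}\mathbb E\langle D^*(JH),\varphi(W)\rangle,\tag{7}$$

where $J$ acts on the last slot of $H$. We now verify the Sobolev bounds that justify (7) and allow it to be iterated.

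Differentiation gives

$$\begin{aligned}dR&=-R\,dY\,B^T-B\,dY^TR,\\ dB&=R\,dY(I-\Pi)-B\,dY^TB,\\ d\Pi&=(I-\Pi)\,dY^TB+B^TdY(I-\Pi).\end{aligned}$$

The operator norms of $R$, $B$ and $\Pi$ are $s_{\min}(Y)^{-2}$, $s_{\min}(Y)^{-1}$ and $1$. By induction,

$$\|D^kB[\Gamma_1,\dots,\Gamma_k]\|_{\rm op}\le Cs_{\min}(Y)^{-k-1}\prod_{j\le k}\|\Gamma_j\|_{\rm op}.$$

The squared Euclidean norm of a multilinear map equals its mean square at independent standard Gaussian arguments. For such arguments $\mathbb E\|\Gamma_j\|_{\rm op}^2\le CP$, so

$$\|D^k(Js)\|\le C\Lambda^{k+1}\|s\|,\qquad\Lambda=\sqrt P/s_{\min}(Y).\tag{8}$$

Project the rows of $Y$ onto a $(P-N)$-dimensional subspace orthogonal to the rows of $Y_0$. This cannot increase $s_{\min}$, and it leaves $\sigma$ times a standard Gaussian matrix. By (F4), each required moment of $\Lambda$ is bounded uniformly in $Y_0$. The bounds (8) also hold when $R$ is replaced by $(YY^T+\eta I)^{-1}$. Letting $\eta\downarrow0$ shows that the derivatives above are Sobolev derivatives.

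Inequality (8) is an operator bound in $s$, so it is preserved by tensoring with an identity. Leibniz's rule, Hölder's inequality and (F3) now yield, for any Sobolev function $H$,

$$\|D^*(JH)\|_{k,p}\le C\|H\|_{k+1,2p}.$$

Apply (7) a total of $e-1$ times, and then use Cauchy–Schwarz and the polynomial bound in (F3). ∎

**Lemma 4:** *Suppose Assumptions 1 and 2 hold, and let $Z$ have independent rows with laws $\mathcal N(0,\Sigma_{\delta_i})$. Then*

$$\mathcal W^2\big(W(Y),W(Z)\big)\le C\rho^2,\qquad \rho^2=N^2/P+N^2(N/P)^q.$$

**Proof:** Let $\xi_i'$ be independent centered Gaussian vectors with the same covariances as the $\xi_i$. For $0\le t\le\pi/2$, put $\zeta_i=\xi_i\sin t+\xi_i'\cos t$. This vector has Poincaré constant at most $L$. Within this proof, write $y_i=\zeta_i+\sigma\varepsilon_i$ and $W=W(Y)$. By (F1), it suffices to show, for $f\in C_c^\infty(E)$, that

$$\Big|\frac d{dt}\mathbb Ef(W)\Big|\le C\rho\,\|\nabla f(W)\|_{L^2}.\tag{9}$$

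Write $\partial_{ij}=\partial_{ji}$ for the derivative in coordinate $\{i,j\}$ of $E$. Then

$$\frac{\partial f(W)}{\partial y_{ip}}=P^{-1/2}\sum_{j\ne i}y_{jp}\,\partial_{ij}f(W),\tag{10}$$

$$\frac d{dt}\mathbb Ef(W)=P^{-1/2}\sum_{i\ne j}\sum_p\mathbb E\big[\dot\zeta_{ip}\,y_{jp}\,\partial_{ij}f(W)\big].\tag{11}$$

*Step 1: diagrams.* A diagram is a connected loopless multigraph with $v$ vertices and $b$ edges, together with $\ell$ *legs*. A leg has one end at a vertex and one free end. Edges and legs are both called *lines*, and $e=b+\ell$. Every vertex has degree at least two, counting legs. For each object index, a vertex carries a tensor with one slot for each incident line. We call the vertex *regular* if these tensors are deterministic and obey the bounds of Lemma 1(a).

Let $\mathbf i$ assign an object index to every vertex and every free end, with different indices at the two ends of each line. Give each line a feature index. Multiply the corresponding entries of the vertex tensors, and include a factor $y_{jp}$ for each leg with free index $j$ and feature index $p$. Sum over the feature indices and multiply by $P^{-e/2}$. Call the result $H(\mathbf i)$. The *value* of the diagram is

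$$\sum_{\mathbf i}\mathbb E\Big[H(\mathbf i)\Big(\prod_{\rm lines}\partial_{ij}\Big)f(W)\Big]=\mathbb E\langle H,\nabla^ef(W)\rangle,$$

where $i,j$ are the indices at the ends of a line. An $e$-tuple of unordered pairs arises from at most $2^e$ assignments. Hence the tensor $H\in E^{\otimes e}$ satisfies $\|H\|^2\le2^e\sum_{\mathbf i}H(\mathbf i)^2$.

*Step 2: expansion.* Apply (4) to (11) with $h=\dot\zeta_i$, conditionally on the other rows and on the noise. The coefficient with $k=1$ vanishes because $\xi_i$ and $\xi_i'$ have equal covariances. For $k\ge2$, the joint cumulant is $\cos t\,\sin^kt\;\kappa_{k+1}(\xi_i)$. By (10), we obtain diagrams with one vertex of degree at least three. That vertex is regular or carries a kernel $\tau$.

Now take any resulting diagram with only regular vertices, with $e<n$, and with at least one leg. Choose a leg, with factor $y_{jp}=\zeta_{jp}+\sigma\varepsilon_{jp}$. Expand the first summand by (4) with $h=\zeta_j$, and the second by Gaussian integration by parts. The free end becomes a new vertex. It carries a multiple of a cumulant of $y_j$, or a kernel $\tau(\zeta_j)$.

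Each derivative in row $j$ acts in one of two ways:

- It differentiates the factor of another old leg, and turns that leg into an edge to the new vertex.
- It differentiates the derivative of $f$, and by (10) creates a leg at the new vertex.

Newly created legs have free index different from $j$, so their factors are not differentiated. Thus no loop is formed, and each resulting term is again a diagram.

Repeat this operation as long as possible. Each step adds a vertex, and $v\le e\le3n$ throughout. The procedure therefore expresses (11) as a sum of boundedly many diagrams of three types:

1. All vertices are regular, and $\ell=0$.
2. All vertices are regular, and $e\ge n$.
3. One vertex carries $\tau$ and has at least $n$ legs, and the others are regular.

For the third type, note that $\tau$ comes with $2n$ derivatives, of which fewer than $n$ can act on old legs. Every diagram retains its initial vertex of degree at least three.

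*Step 3: a general bound.* Suppose all vertices are regular. Order them so that each vertex after the first is adjacent to an earlier one. The *indegree* of a vertex is the number of its edges to earlier vertices. A *sink* is a vertex whose indegree equals its degree. Let $s$ be the number of sinks. Since

$$\sum_{\text{vertices after the first}}(\text{indegree}-1)=b-v+1\tag{12}$$

and each sink has indegree at least two, the number $d=b-v+1-s$ is nonnegative.

Fix the object indices of the vertices, and contract their tensors in this order. The first tensor has squared norm at most $CP$. A later vertex that is not a sink acts through a flattening, and multiplies the squared norm by at most $C$. A sink multiplies it by at most $CP$. The resulting tensor, which has one slot per leg, thus has squared norm at most $CP^{1+s}$.

Sum over the free indices by Lemma 1(b), and then over the vertex indices. We obtain

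$$\mathbb E\|H\|^2\le CN^vP^{1+s-b-\ell}(NP)^{\ell/2}=CP^{2-d}(N/P)^{v+\ell/2}.\tag{13}$$

*Step 4: the three types.* A diagram of type 1 has $v\ge2$ and contains a cycle, possibly of length two. This cycle has a vertex of degree at least three. Otherwise it would be the whole connected diagram, contrary to Step 2.

Begin the ordering by going around the cycle, ending at that vertex. Its indegree is at least two, and at least three if it is a sink. By (12), $d\ge1$. Hence (13) gives $\mathbb E\|H\|^2\le CN^2/P$.

For type 2, we have $b=d+v-1+s\le d+2v$, so $d+v+\ell/2\ge n/2$. Using $P^{-d}\le(N/P)^d$ in (13) gives

$$\mathbb E\|H\|^2\le CP^2(N/P)^{n/2}=CN^2(N/P)^q.$$

For type 3, put the kernel vertex first and let $j$ be its object index. The contraction in Step 3 gives squared norm at most $C\|\tau(\zeta_j)\|^2P^s$. Condition on $(\zeta_j,\varepsilon_j)$, and split the sum according to which legs have free index $j$. After normalization by $P^{-1}$, each such leg costs at most $\|y_j\|^2/P$.

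The remaining legs include all those at the kernel vertex, so there are at least $n$ of them. By Lemma 1(b), applied to the other rows, their total normalized cost is at most $C(N/P)^{n/2}$. Moreover, (5) and the independence of $\varepsilon_j$ give

$$\mathbb E\big[\|\tau(\zeta_j)\|^2(1+\|y_j\|^2/P)^{3n}\big]\le CP.$$

Thus $\mathbb E\|H\|^2\le CP^{2-d}(N/P)^{v+n/2}\le CN^2(N/P)^q$.

In all three cases $\|H\|_{L^2}\le C\rho$. Given $\zeta_1,\dots,\zeta_N$, each $H$ is a polynomial of degree at most $3n$ in the noise. Apply Lemma 3 conditionally, and then Cauchy–Schwarz. Summing over the diagrams proves (9). ∎

**Lemma 5:** *Suppose Assumptions 1 and 2 hold. For each $i$, there is a vector $y_i'$ with the law of $y_i$ that is independent of $u_i$ and satisfies $\mathbb E\|y_i-y_i'\|^2\le CK_0^2$.*

**Proof:** Drop the index $i$. Let $\pi$ be the law of $y$, whose Poincaré constant is bounded. We first show that, for any law $\nu$ and $\beta\ge0$,

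$$\nu\le e^{\beta}\pi\quad\Longrightarrow\quad\mathcal W^2(\nu,\pi)\le C(1+\beta)^2.\tag{14}$$

We use linear interpolation as in [22] and infimum convolution as in [23].

If $\pi(B)\ge1/2$, let $\pi_B=\pi(\cdot\mid B)$ and $\nu_t=(1-t)\pi+t\pi_B$. Then

$$\Big|\frac d{dt}\int f\,d\nu_t\Big|\le({\rm Var}_\pi f)^{1/2}\le C(1-t)^{-1/2}\|\nabla f\|_{L^2(\nu_t)}.$$

By (F1), $\mathcal W(\pi_B,\pi)\le C$.

Next take bounded continuous $\psi,\varphi$ with $\psi(x)-\varphi(y)\le\|x-y\|^2$. Put $\chi(z)=\inf_y\{\varphi(y)+2\|z-y\|^2\}$, and let $a$ be a median of $\chi$ under $\pi$. With $B=\{\chi\ge a\}$,

$$a\le\int\chi\,d\pi_B\le\int\varphi\,d\pi+2\mathcal W^2(\pi_B,\pi).$$

Also $\psi(x)\le\chi(z)+2\|x-z\|^2$, so $\psi\le a+2\,{\rm dist}(\cdot,A)^2$ for $A=\{\chi\le a\}$. By (F2), $\nu\{{\rm dist}(\cdot,A)>t\}\le\min(1,Ce^{\beta-ct})$. It follows that $\int\psi\,d\nu-\int\varphi\,d\pi\le C(1+\beta)^2$. Kantorovich duality proves (14).

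Let the $r\le K_0$ columns of $V$ be an orthonormal basis of the span of the means, and let $\perp$ denote projection onto its orthogonal complement. The object effect $u$ is a function of

$$U=\big(V^Ty,\ \|y^\perp\|^2/\sqrt P\big)\in\mathbb R^{r+1}.$$

By the Poincaré inequality, the coordinates of $U$ have bounded variances.

Given $\xi$, choose a unit vector $\omega_0$ in the complement with $\xi^\perp=\|\xi^\perp\|\omega_0$. Decompose

$$\varepsilon=V\eta+\eta_0\omega_0+R\omega.$$

Conditionally on $\xi$, the four variables $\eta,\eta_0,R,\omega$ are independent. The first two are standard normal, $R^2\sim\chi^2_{P-r-1}$, and $\omega$ is a uniform unit vector orthogonal to $V$ and $\omega_0$. In these coordinates,

$$U=\Big(V^T\xi+\sigma\eta,\ \big[(\|\xi^\perp\|+\sigma\eta_0)^2+\sigma^2R^2\big]/\sqrt P\Big).$$

Form $\tilde y$ by resampling $(\eta,R)$ and keeping the other variables. Then $\tilde y\sim\pi$ and $\mathbb E\|y-\tilde y\|^2\le2\sigma^2(r+1)$, since ${\rm Var}\,R\le1$.

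The density of $R^2/\sqrt P$ is bounded, and the original pair $(\eta,R)$ is independent of all the variables defining $\tilde y$. Hence the conditional density of $U$ given $\tilde y$ is at most $C^{r+1}$. If $p$ is the density of $U$, Bayes' formula gives

$${\rm Law}(\tilde y\mid U)\le e^{\beta(U)}\pi,\qquad\beta(U)=\log\big(C^{r+1}/p(U)\big).$$

Let $p_0(x)=2^{-r-1}\exp(-\sum_k|x_k-\mathbb EU_k|)$. Markov's inequality gives $\Pr\{p_0(U)/p(U)>e^t\}\le e^{-t}$. Since

$$0\le\beta(U)\le C(r+1)+\sum_k|U_k-\mathbb EU_k|+\log_+\frac{p_0(U)}{p(U)},$$

we have $\mathbb E\beta(U)^2\le CK_0^2$.

Conditionally on $U$, couple $\tilde y$ optimally with a vector $y'$ of law $\pi$. Then $y'$ is independent of $U$, and (14) gives $\mathbb E\|\tilde y-y'\|^2\le CK_0^2$. ∎

**Proof of Theorem 1:** Apply Lemma 5 independently to each object. The resulting matrix $Y'$ has the law of $Y$ and is independent of $(u_1,\dots,u_N)$. For $i\ne j$,

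$$y_i^Ty_j-y_i'^Ty_j'=(y_i-y_i')^Ty_j+y_i'^T(y_j-y_j').$$

The two factors in each product are independent, and $\|\Sigma_a\|_{\rm op}\le L+\sigma^2$. So this difference has second moment at most $CK_0^2$.

Using fresh randomness, draw $Z$ given $Y'$ so that $W(Y')$ and $W(Z)$ are optimally coupled. Then $Z$ is also independent of $(u_1,\dots,u_N)$. By Lemma 4,

$$\mathbb E\|\mathbf G-\mathbf G_*\|^2\le CK_0^2N^2/P^2+C\rho^2/P.$$

Every map $\mathbf G\mapsto\mathbf M^{\hat\delta}$ has norm at most $\sqrt2$, which proves (3). For the last assertion, take $q\ge1/\epsilon$. ∎

## APPENDIX B: PROOFS OF COROLLARY 1 AND THEOREM 2

**Proof of Corollary 1:** Fix $0<s\le1$, and add independent $\mathcal N(0,s^2I_P)$ vectors to all the $y_i$ and $z_i$. Each centered entry of $\mathbf G$ or $\mathbf G_*$ changes by at most $Cs^2/P$ in mean square, with $C$ independent of $s$. The two matrices have equal means both before and after the change. Theorem 1 applies to the perturbed model, so

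$$\limsup\ (P/N^2)\,\mathcal W^2(\mathbf M^\delta,\mathbf M^\delta_*)\le Cs^2.$$

Let $s\downarrow0$. ∎

**Proof of Theorem 2:** The off-diagonal entries of $\mathbf G$ appear unchanged in $\mathbf M^\delta$, so it suffices to bound their contribution. Here $Z$ is a standard Gaussian $N\times P$ matrix.

(a) For $i\neq j$, put $S=y_i^Ty_j$ and $S'=z_i^Tz_j$. Each feature has third moment $2^{-1/2}$, so $\mathbb ES^3=P/2$, while $\mathbb ES'^3=0$. Both fourth moments are $O(P^2)$. Under any coupling,

$$P/2=\mathbb E[(S-S')(S^2+SS'+S'^2)]\le CP\|S-S'\|_{L^2}.$$

Thus $\mathbb E(S-S')^2\ge c$. Sum over pairs and divide by $P^2$.

(b) Let $A$ be $YY^T$ with its diagonal set to zero. Direct expansion gives

$$\mathbb E\,{\rm tr}A^3=N(N-1)(N-2)P,\qquad\mathbb E\,{\rm tr}A^4\le N^4P+CN^3P^2\le CN^3P^2.$$

If $A'$ has the law of $-A$, then under any coupling

$$2\,\mathbb E\,{\rm tr}A^3=\mathbb E\,{\rm tr}\big[(A-A')(A^2+AA'+A'^2)\big]\le3\|A-A'\|_{L^2}(\mathbb E\,{\rm tr}A^4)^{1/2}.$$

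Hence $\mathcal W(A,-A)\ge cN^{3/2}$. Since $\mathbb EA=0$, centering a normal matrix $\Gamma$ cannot increase its distance from $A$. A centered $\Gamma$ has the law of $-\Gamma$, so $\mathcal W(A,-A)\le2\mathcal W(A,\Gamma)$. Rescaling by $1/P$ proves (b).

(c) The features are not Gaussian, so there is a 1-Lipschitz function $\varphi$ with $\alpha=\mathbb E\varphi(y_{11})-\mathbb E\varphi(z_{11})>0$. Symmetrization and the contraction inequality give

$$\mathbb E\sup_{\|w\|=1}\sum_i\big\{\varphi(z_i^Tw)-\mathbb E\varphi(z_{11})\big\}\le2\sqrt{NP}.$$

Apply this bound to each column of a $P\times P$ orthogonal matrix $O$, and compare $\sum_{i,p}\varphi(y_{ip})$ with $\sum_{i,p}\varphi((ZO)_{ip})$. Under any coupling,

$$\alpha NP-2P\sqrt{NP}\le\sqrt{NP}\ \mathbb E\min_O\|Y-ZO\|.$$

For $N\ge16P/\alpha^2$, the last expectation is therefore at least $\frac\alpha2\sqrt{NP}$. The Procrustes inequality [24, Lemma 5.4] states that, for $Z$ of full column rank,

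$$\min_O\|Y-ZO\|^2\le\frac{\|YY^T-ZZ^T\|^2}{2(\sqrt2-1)\,s_{\min}(Z)^2}.$$

For large $C_0$, (F4) gives $\mathbb Es_{\min}(Z)^{-2}\le C/N$. By Cauchy–Schwarz, $\mathbb E\|YY^T-ZZ^T\|^2\ge cN^2P$.

The diagonal entries have equal means and variances $O(P)$, so they contribute at most $CNP$. Enlarging $C_0$ and dividing by $P^2$ completes the proof. ∎
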